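\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\Seeding}{\textsc{Seeding}}
\newcommand{\Weights}{\textsc{Weights}}
\newcommand{\Repair}{\textsc{Repair}}

\title{Individually Fair Clustering Reduces to Ordinary Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
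We give an approximation-preserving reduction from individually fair $k$-means and $k$-median to their unconstrained versions. In the fair problem every point $x$ must have a center within a given radius $\delta(x)$. The reduction adds at most $k$ weighted points to the input, leaves the metric space unchanged, and calls an arbitrary clustering algorithm once. If that algorithm is an $\alpha$-approximation, the result costs at most $(1+\eps)\alpha$ times the fair optimum and exceeds the radii by a factor $O(1/\eps)$. For $k$-means in $\mathbb R^d$ the overhead is $\tO(ndk)$. Thus every cost ratio achievable without fairness is also achievable, up to $1+\eps$, with a constant fairness factor. This includes $11/3+\eps$ for Euclidean $k$-means and $1+\eps$ in planar graphs. We also show that the trade-off is optimal: there are Euclidean point sets on which weighted clustering has an approximation scheme, while a bicriteria $(1+\eps,c/\eps)$ approximation of the fair problem is NP-hard.
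\end{abstract}

\section{Introduction}

The $k$-means and $k$-median problems, which are the cases $p=2$ and $p=1$ of $(p,k)$-clustering, have a large and still growing stock of algorithms. Both objectives control only an average, so a cheap solution can serve some points very badly. Individual fairness~\citep{JKL20} prevents this. Each point $x$ receives a radius $\delta(x)$, classically the smallest radius at which it sees $n/k$ points, and it must have a center within that radius.

\citet{MV20} asked for the cheapest fair clustering. Since feasibility alone is NP-hard, one looks for an $(\alpha,\beta)$ approximation, which loses a factor $\alpha$ in cost and $\beta$ in the radii. They obtained $(84,7)$ for $k$-median by local search. \citet{CN21} obtained $(8,8)$ for $k$-median and $(16,8)$ for $k$-means by LP rounding, and \citet{VY22} obtained $(7.081+\eps,3)$ for $k$-median through matroid median. These algorithms are slow. \citet{BCEL24} therefore rebuilt sampling-based local search around \emph{anchor zones}, which are balls that must keep a center. This gave a scalable $(O(1),6)$ approximation for $k$-means, and \citet{CFH26} continued in that direction with multiple swaps.

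Each of these works either reopens the analysis of one unconstrained algorithm or passes to a more general problem. Their cost ratios are well above those known without fairness. This raises a basic question: \emph{does individual fairness need its own algorithms, or can any clustering algorithm be made fair without losing its guarantee?}

\textbf{Our contributions.}
We show that any algorithm can be made fair. Let $\Opt$ be the cost of the best fair solution. Call a solution $\beta$-fair if every $x$ has a center within $\beta\delta(x)$.

\begin{theorem}\label{th:main}
Let $p\in\{1,2\}$ and $\eps\in(0,1]$. Given a feasible instance with point set $P$, one can compute a set $D$ of at most $k$ weighted points, located at candidate centers, with the following properties. Write $\cost^+$ for the ordinary clustering cost of $P\cup D$.
\begin{enumerate}
\item[(i)] With high probability, $\min_{|S|\le k}\cost^+(S)\le(1+\eps)\Opt$.
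\item[(ii)] Every set $S$ of at most $k$ centers can be converted, with $O(nk)$ distance evaluations, into an $O(1/\eps)$-fair set $S'$ of at most $k$ centers with $\cost(S')\le\cost^+(S)$.
\end{enumerate}
Computing $D$ takes polynomial time, and $\tO(ndk)$ time for $k$-means in $\mathbb R^d$ with centers in $P$ or in $\mathbb R^d$.
\end{theorem}

So an $\alpha$-approximation for weighted clustering gives a $((1+\eps)\alpha,O(1/\eps))$ approximation for the fair problem in the same space. The constant in $O(1/\eps)$ is absolute. Since (ii) holds for every $S$, guarantees in expectation transfer too. Appendix~\ref{app:unit} handles algorithms that do not accept weights. Inserting known algorithms gives the following.

\begin{corollary}\label{cor:list}
For every fixed $\eps>0$, the following cost ratios are achievable in randomized polynomial time with fairness factor $O(1/\eps)$.
\begin{enumerate}
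\item[(a)] $11/3+\eps$ for Euclidean $k$-means and $1.72+\eps$ for Euclidean $k$-median, by \citet{BGH26}.
\item[(b)] $4.9+\eps$ for metric $k$-means, by \citet{ACC26}.
\item[(c)] $2+\eps$ for metric $k$-median, by \citet{CGLSS25}, and $1+2/e+\eps$ by the preprint of \citet{OAI26}.
\item[(d)] $1+\eps$ for both objectives in planar graphs, and in graphs excluding any fixed minor, by \citet{CKM19}.
\end{enumerate}
\end{corollary}

With arbitrary radii the fair problem contains $k$-median. Hence no ratio below $1+2/e$ is possible in (c), at any fairness factor, under standard assumptions~\citep{JMS02}.

Our gain is in the cost. The constant in our fairness factor is large, and we do not improve on the factor $3$ of \citet{VY22}. The dependence on $\eps$, however, is the best possible.

\begin{theorem}\label{th:lower}
Let $p\in\{1,2\}$. There is $c>0$ such that, for every $\beta\ge1$, some family of finite Euclidean point sets, with centers restricted to the points, has both of the following properties.
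\begin{enumerate}
\item[(a)] Weighted $(p,k)$-clustering has a polynomial-time approximation scheme, with the weights and $k$ part of the input.
\item[(b)] A $(1+c/\beta,\beta)$ approximation of the fair problem is NP-hard, even with the classical $n/k$ radii.
\end{enumerate}
\end{theorem}

Consider any polynomial-time reduction that calls a solver on reweightings of the given space, as often as it likes, and loses a factor $1+\eps$ in cost. By Theorem~\ref{th:lower} its fairness factor is $\Omega(1/\eps)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, Appendix~\ref{app:general} shows that for the median objective in general metrics, radius constraints can be removed under \emph{any} constraint on the set of centers. The fairness factor there is $e^{O(1/\eps)}$.

\textbf{Additional Related work.}
For group fairness, \citet{BCFN19} gave a black-box reduction that loses an additive $2$ in the ratio. For individual fairness, the closest result we know is the reduction of \citet{VY22}, whose target problem has a matroid constraint. \citet{AS17} and \citet{CGJ25} treat a common radius, and \citet{BC23} combine radii with a matroid. \citet{DKM26} study the facility-location version. They also survey further results, including an approximation scheme of Wu, Feng and Wang for doubling metrics.

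Several of our ingredients come from earlier work. The seeding procedure is the filtering of \citet{Ples87}. Anchors are used as in \citet{MV20} and \citet{BCEL24}, and we position the new points by a step much like the F-Lloyd heuristic of the latter paper. Exploiting how quickly the optimum grows when centers are removed is familiar from \citet{ABS10} and \citet{CGLSS25}.

\section{Preliminaries}\label{sec:prel}

We work in a metric space $(X,\dist)$ and fix $p\in\{1,2\}$. The closed ball of radius $r$ around $a$ is $B(a,r)$. We put $\dist(x,S)=\min_{s\in S}\dist(x,s)$, which is $\infty$ for $S=\emptyset$.

\textbf{Problem definition.}
The input consists of a multiset $P$ of $n$ points, a set $C\subseteq X$ of candidate centers, an integer $k\le n$, and radii $\delta(x)>0$ for $x\in P$. Either $C$ is finite, or $p=2$ and $C=X=\mathbb R^d$. (For finite $C$, a zero radius can be replaced by a sufficiently small positive one.) For $Y\subseteq P$ and $S\subseteq C$ let
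\[
\cost(Y,S)=\sum_{x\in Y}\dist(x,S)^p,\qquad \cost(S)=\cost(P,S).
\]
The value $\Opt$ is the least cost of a $1$-fair set of at most $k$ centers. We assume that such a set exists. We also assume that every set of at most $k$ centers has positive cost, since otherwise we can output the locations of $P$.

Let $c(x)$ be a candidate nearest to $x$. By feasibility, $\dist(x,c(x))\le\delta(x)$. Consider the radii together with the nonzero distances in $P\cup c(P)$, and let $\Delta$ be the ratio of the largest of these numbers to the smallest. The notation $\tO$ hides powers of $\log(n\Delta)$.

The proof of Theorem~\ref{th:main} uses one external result.

\begin{theorem}[\citealp{MP04}]\label{th:mp}
For some constant $\alpha_0\ge1$, weighted metric $k$-median and $k$-means have a randomized algorithm that returns an $\alpha_0$-approximation with high probability. It uses $\tO(nk)$ operations and distance evaluations when the weights are within a factor $\mathrm{poly}(n\Delta)$ of each other.
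\end{theorem}

That algorithm opens input points. Moving each center to its nearest candidate loses another constant factor, which we include in $\alpha_0$.

\section{The reduction}\label{sec:alg}

As in earlier work, it suffices to keep a center near each of at most $k$ well-separated anchors. A huge weight on an anchor would force such a center. But it would also dictate the center's position, and that can raise the optimum by an unbounded factor.

Our weights do not force anything. We find a price $\lambda$, which is roughly what it costs to give up one center. We then choose weights so that a solution that abandons an anchor pays a constant multiple of $\lambda$. This payment finances the repair, in which we open the anchor and close a center elsewhere.

The main point is that these weights barely change the optimum. An anchor with many points nearby needs no weight, because those points already pay. If the optimum has a single center near an anchor, we can compute an almost equally good position for that center and put the weight there, where it costs nothing. At each remaining anchor the optimum has two centers and few points, so it could give up one of them for less than the price. The choice of $\lambda$ makes such anchors rare.

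Algorithm~\ref{alg:main} gives the reduction. Its parameter is $\Gamma=\Theta(1/\eps)$. The subroutines have their own parameter $G\in[1,\Gamma]$, and in them and their analysis we abbreviate
\[
R_a=G\,r_a,\qquad \mu=2^p\lambda,\qquad \Lambda=6^p\lambda .
\]
An anchor $a$ is \emph{light} if $|P\cap B(a,R_a)|\cdot R_a^p<\Lambda$, and \emph{heavy} otherwise.

\begin{algorithm}[ht]
\caption{Fair clustering from an unconstrained algorithm $\mathcal A$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $A\gets\Seeding(\{(c(x),2\delta(x)):x\in P\},\,4\Gamma)$. Call each $a\in A$ an \emph{anchor}, and let $r_a$ be the radius with which it was kept.
\STATE Compute the solution $Q_k$ and the price $\lambda$ of Lemma~\ref{lem:price}.
\STATE $D\gets\Weights(\lambda,\Gamma,8\alpha_0)$
\STATE $S\gets\mathcal A(P\cup D,k)$
\STATE \textbf{if} $\cost^+(S)>\cost(Q_k)$ \textbf{then return} $Q_k$
\STATE \textbf{return} $\Repair(S,k,\lambda,\Gamma)$
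\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Weights(\lambda,G,K)$}
\begin{algorithmic}[1]
\STATE $\kappa\gets1/(96K)$
\FOR{each light anchor $a$}
\STATE Let $b_a\in C\cap B(a,r_a)$ minimize $\cost(P\cap B(a,\kappa R_a),\{b_a\})$.
\ENDFOR
\STATE \textbf{return} the points $b_a$, where $b_a$ has weight $\Lambda/R_a^p$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Repair(S,j,\lambda,G)$}
\begin{algorithmic}[1]
\STATE $V\gets\{a\in A:\dist(a,S)>3R_a\}$, \ $T\gets S\cup V$
\STATE \textbf{if} $|T|\le j$ \textbf{then return} $T$
\STATE Partition $P$ into clusters $P_s$, $s\in T$, by nearest center.
\STATE $E\gets\{s\in T:\cost(P_s,\{s\})>\mu\}$
\STATE For $s\in T$ set $\ell_s\gets(\mu/|P_s|)^{1/p}$, which is $\infty$ if $P_s=\emptyset$.
\STATE For each anchor $a$, take its nearest center $s\in T$ and set $\ell_s\gets\min\{\ell_s,6R_a\}$.
\STATE $N\gets\Seeding(\{(s,\ell_s):s\in T\setminus E,\ \ell_s<\infty\},\,2)$
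\STATE \textbf{return} $E\cup N$, filled up to size $j$ with other elements of $T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Seeding(Y,\gamma)$}
\begin{algorithmic}[1]
\STATE $N\gets\emptyset$
\FOR{$(y,\ell)\in Y$ in nondecreasing order of the radius $\ell$}
\STATE \textbf{if} $\dist(y,N)>\gamma\ell$ \textbf{then} add $y$ to $N$
\ENDFOR
\STATE \textbf{return} $N$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis (Proof of Theorem~\ref{th:main})}

Two properties of \Seeding\ are immediate. The distance between two kept points exceeds $\gamma$ times the larger of their radii. Every input $(y,\ell)$ is within $\gamma\ell$ of a kept point whose radius is at most $\ell$.

Call a set $Q\subseteq C$ \emph{$t$-anchored} if $\dist(a,Q)\le t\,r_a$ for all $a\in A$.

\begin{lemma}\label{lem:anchors}
Distinct anchors satisfy $\dist(a,a')>4\Gamma\max\{r_a,r_{a'}\}$. Every $1$-fair set is $1$-anchored, and every $t$-anchored set is $(1+8\Gamma+2t)$-fair.
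\end{lemma}

\begin{proof}
The first claim is a property of \Seeding. If $a=c(x)$ and $r_a=2\delta(x)$, then a center within $\delta(x)$ of $x$ is within $r_a$ of $a$. For the last claim, each $x$ is within $\delta(x)$ of $c(x)$, and $c(x)$ is within $8\Gamma\delta(x)$ of an anchor $a$ with $r_a\le2\delta(x)$.
\end{proof}

In particular, the balls $B(a,R_a)$ are pairwise disjoint, and $|A|\le k$. For $|A|\le j\le k$ let $f(j)$ be the least cost of a $1$-anchored set of at most $j$ centers. Then $f(k)\le\Opt$.

The price must be high enough to pay for repairs, and low enough to leave the optimum almost unchanged. We make the two requirements precise.

\begin{definition}
Fix a budget $j$ with $|A|\le j\le k$, and a parameter $G\in[1,\Gamma]$. A price $\lambda>0$ is \emph{sufficient for $U$} if some $3G$-anchored $Q$ with $|Q|\le j$ satisfies
\[
\cost(Q)+U\le(j+1-|Q|)\,\lambda .
\]
It is \emph{$K$-modest} if every $1$-anchored $Q$ with $|Q|\le j$ satisfies
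\[
(j+1-|Q|)\,\lambda\le K\cost(Q).
\]
\end{definition}

Say that $S$ \emph{abandons} $a$ if $\dist(a,S)>3R_a$, and define
\[
\pen(S)=\cost(S)+\Lambda\cdot|\{\text{light anchors abandoned by }S\}|.
\]
If $S$ abandons a light anchor $a$, then $\dist(b_a,S)>2R_a$, so $b_a$ contributes at least $\Lambda$ to $\cost^+(S)$. Hence
\begin{equation}\label{eq:pen}
\pen(S)\le\cost^+(S).
\end{equation}

The theorem rests on three lemmas, which are proved in the following subsections.

\begin{lemma}\label{lem:repair}
Let $\lambda$ be sufficient for $U$. If $|S|\le j$ and $\pen(S)\le U$, then $\Repair(S,j,\lambda,G)$ returns a $15G$-anchored set of at most $j$ centers whose cost is at most $\pen(S)$.
\end{lemma}

\begin{lemma}\label{lem:cheap}
Let $\lambda$ be $K$-modest, with $K\ge1$ and $G\ge192K$, and let $D=\Weights(\lambda,G,K)$. Then some set $O^+$ of at most $j$ centers has $\cost^+(O^+)\le(1+O(K/G))f(j)$.
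\end{lemma}

\begin{lemma}\label{lem:price}
Let $\Gamma$ exceed a suitable absolute constant, and take $j=k$ and $G=\Gamma$. One can compute a $3\Gamma$-anchored set $Q_k$ of at most $k$ centers, and a price $\lambda\in[U/k,2U]$ that is sufficient for $U=\cost(Q_k)$. With high probability, $\lambda$ is $8\alpha_0$-modest and $U\le2\alpha_0f(k)$. The computation makes $\tO(1)$ calls to \Weights, \Repair\ and the algorithm of Theorem~\ref{th:mp}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Gamma$ be a large constant times $1/\eps$. Part (i) follows from Lemmas~\ref{lem:price} and~\ref{lem:cheap}, because $f(k)\le\Opt$.

For (ii), use the last two lines of Algorithm~\ref{alg:main}. If $\cost^+(S)>U$, the output $Q_k$ costs less than $\cost^+(S)$. Otherwise \eqref{eq:pen} and Lemma~\ref{lem:repair} apply. In both cases the output is $15\Gamma$-anchored, and hence $(38\Gamma+1)$-fair by Lemma~\ref{lem:anchors}.

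\Seeding\ and \Repair\ each use $O(nk)$ distance evaluations, plus sorting. The same holds for \Weights, apart from finding the points $b_a$. For finite $C$, the points $c(x)$ and $b_a$ can be found by exhaustive search. For $k$-means in $\mathbb R^d$ with $C=P$ or $C=\mathbb R^d$ we have $c(x)=x$, and $b_a$ is the point of $C\cap B(a,r_a)$ nearest to the mean of $P\cap B(a,\kappa R_a)$. The total time is then $\tO(ndk)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:repair}}

We first show that every abandoned anchor has been paid for. Let $a\in V$ be heavy. Each point of $P\cap B(a,R_a)$ is more than $2R_a$ away from $S$ and at most $R_a$ away from $a$. Opening $a$ therefore saves at least $R_a^p$ on each of these points, and at least $\Lambda$ in total. The balls are disjoint, so the savings add up. Each light $a\in V$ contributes $\Lambda$ to $\pen(S)$ by definition. Thus
\begin{equation}\label{eq:paid}
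\cost(T)+\Lambda|V|\le\pen(S)\le U .
\end{equation}
The set $T$ is $3G$-anchored, so we are done if $|T|\le j$. Assume that $|T|>j$.

We next show that $|E\cup N|\le j$. Let $Q$ witness that $\lambda$ is sufficient. The balls $B(s,\ell_s)$, $s\in N$, are pairwise disjoint, so at most $|Q|$ of them meet $Q$.

Consider $s\in N$ whose ball misses $Q$. If $s$ is the nearest center to an anchor $a$, then $\dist(s,Q)\le3R_a+3R_a$, and so $\ell_s<6R_a$. Hence no anchor lowered $\ell_s$, and $\ell_s=(\mu/|P_s|)^{1/p}$. Applying the triangle inequality through each point of $P_s$ gives
\[
\mu<|P_s|\,\dist(s,Q)^p\le2^{p-1}\big(\cost(P_s,\{s\})+\cost(P_s,Q)\big).
\]
The right-hand side also exceeds $\mu$ for every $s\in E$. Summing over the clusters, the number of centers of these two kinds is at most
\[
\frac{2^{p-1}(\cost(T)+\cost(Q))}{\mu}\le\frac{U+\cost(Q)}{2\lambda}\le\frac{j+1-|Q|}{2}.
\]
Since $|Q|\le j$, we get $|E\cup N|\le|Q|+(j+1-|Q|)/2<j+1$.

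The output therefore has exactly $j$ centers, and it omits $|T|-j\le|V|$ elements of $T$. Omitting a center with an empty cluster costs nothing. Any other omitted center $s$ has $\cost(P_s,\{s\})\le\mu$, and it lies within $2\ell_s\le2(\mu/|P_s|)^{1/p}$ of $N$. By Minkowski's inequality,
\[
\cost(P_s,N)\le(\mu^{1/p}+2\mu^{1/p})^p=\Lambda .
\]
So the output costs at most $\cost(T)+\Lambda|V|$, which is at most $\pen(S)$ by \eqref{eq:paid}.

Finally, the center $s\in T$ nearest to an anchor $a$ is within $3R_a$ of $a$. It is either in $E$ or within $2\ell_s\le12R_a$ of $N$. Hence the output is $15G$-anchored. \qed

\subsection{Proof of Lemma~\ref{lem:cheap}}

Let $O$ attain $f(j)$, and fix $o_a\in O\cap B(a,r_a)$ for each anchor $a$. The assumption on $G$ says that $\kappa R_a\ge2r_a$. Call a light anchor $a$ \emph{split} if $O$ has a center $o'_a\ne o_a$ in $B(a,3\kappa R_a)$, and \emph{unsplit} otherwise. Let $m$ be the number of split anchors.

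We first bound $m$. Obtain $O^-$ from $O$ by deleting one such center $o'_a$ for each split anchor. Since the balls $B(a,R_a)$ are disjoint, the deleted centers are distinct and every $o_a$ survives. So $O^-$ is $1$-anchored, and $|O^-|\le j-m$.

Send each point $x$ served by $o'_a$ to $o_a$. Its distance grows by at most $3\kappa R_a+r_a\le4\kappa R_a$. There are two cases.
\begin{itemize}
\item If $x\notin B(a,R_a)$, then $\dist(x,o'_a)\ge(1-3\kappa)R_a\ge4\kappa R_a$, so its distance at most doubles.
\item If $x\in B(a,R_a)$, its new cost is at most $2^p\dist(x,O)^p+(8\kappa R_a)^p$. Because $a$ is light, the second terms sum to at most $(8\kappa)^p\Lambda=(48\kappa)^p\lambda\le\lambda/(2K)$.
\end{itemize}
Therefore $\cost(O^-)\le2^pf(j)+m\lambda/(2K)$. Modesty, applied to $O^-$, gives $m\lambda\le K\cost(O^-)$. Combining the two inequalities,
\begin{equation}\label{eq:split}
m\lambda\le2^{p+1}Kf(j).
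\end{equation}

Now obtain $O^+$ from $O$ by replacing $o_a$ with $b_a$ for every unsplit anchor $a$. We bound $\cost^+(O^+)$ in three parts.

First, let $a$ be unsplit and $x\in P\cap B(a,\kappa R_a)$. Then $\dist(x,o_a)\le2\kappa R_a$, while every other center of $O$ is more than $2\kappa R_a$ away from $x$. So $O$ serves all of these points by $o_a$. By the choice of $b_a$, their total cost does not increase.

Second, consider any other point $x\in P$. Either its center is still present, or that center was $o_a$ for an unsplit $a$. In the latter case $\dist(x,o_a)\ge\kappa R_a-r_a\ge\kappa R_a/2$, and $\dist(o_a,b_a)\le2r_a$. So the distance of $x$ grows by a factor of at most $1+4/(\kappa G)=1+384K/G$.

Third, consider the weighted points. If $a$ is unsplit, then $b_a$ is a center and pays nothing. If $a$ is split, then $o_a\in O^+$, so $b_a$ pays at most $(\Lambda/R_a^p)(2r_a)^p=(12/G)^p\lambda$.

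Adding the three parts and using \eqref{eq:split},
\[
\cost^+(O^+)\le\Big(1+\frac{384K}{G}\Big)^pf(j)+\Big(\frac{12}{G}\Big)^p2^{p+1}Kf(j).
\]
This is $(1+O(K/G))f(j)$. \qed

\subsection{Proof of Lemma~\ref{lem:price}}

We apply the two previous lemmas to the algorithm of Theorem~\ref{th:mp}, with a guessed price. Let $K_0=2(1+2\alpha_0)$. Let $G_0\ge192K_0$ be a constant for which Lemma~\ref{lem:cheap}, with $K=K_0$, gives a factor of at most $2$. We require $\Gamma\ge5G_0$.

Fix $j$ with $|A|\le j\le k$. We show how to find a $15G_0$-anchored set $Q_j$ with $|Q_j|\le j$ such that, with high probability,
\begin{equation}\label{eq:Qj}
\cost(Q_j)\le2\alpha_0f(j).
\end{equation}
Define
\[
\lambda_j=\min\Big\{\frac{\cost(Q)+2\alpha_0f(j)}{j+1-|Q|}\ :\ Q\text{ is $1$-anchored},\ |Q|\le j\Big\}.
\]
Any $\lambda'\in[\lambda_j,2\lambda_j]$ is sufficient for $2\alpha_0f(j)$. It is also $K_0$-modest, because every $Q$ in the minimum has $\cost(Q)\ge f(j)$. Run the algorithm of Theorem~\ref{th:mp} with budget $j$ on $P\cup\Weights(\lambda',G_0,K_0)$. By Lemma~\ref{lem:cheap} it returns a set $S$ with $\cost^+(S)\le2\alpha_0f(j)$. By Lemma~\ref{lem:repair}, $\Repair(S,j,\lambda',G_0)$ is then a set as required.

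It remains to guess $\lambda'$. Let $d_{\min}$ and $d_{\max}$ be the extreme nonzero distances in $P\cup c(P)$. Since no solution has cost zero, either some point is not a candidate or $P$ has more than $k$ locations. In both cases
\[
(d_{\min}/2)^p\le f(j)\le\cost(A)\le n\,d_{\max}^p .
\]
Moreover $f(j)/k\le\lambda_j\le(1+2\alpha_0)f(j)$. So it is enough to try $O(\log(n\Delta))$ powers of two. Among the outputs and the set $A$ itself, let $Q_j$ be the cheapest set that is $15G_0$-anchored and has at most $j$ centers.

Compute $Q_j$ for all $j$ in $J=\{k+1-2^i:i=0,1,\dots\}\cap[|A|,k]$, and put
\[
U=\cost(Q_k),\qquad\lambda=\min_{j\in J}\frac{\cost(Q_j)+U}{k+1-j}.
\]
Then $U/k\le\lambda\le2U$. The minimizing $Q_j$ is $3\Gamma$-anchored, so it witnesses that $\lambda$ is sufficient for $U$.

For modesty, let $Q$ be $1$-anchored with $|Q|\le k$. Since $|Q|\ge|A|$, some $j\in J$ satisfies $j\ge|Q|$ and $k+1-|Q|\le2(k+1-j)$. We have $f(k)\le f(j)\le\cost(Q)$, so \eqref{eq:Qj} gives
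\[
(k+1-|Q|)\lambda\le2(\cost(Q_j)+U)\le8\alpha_0\cost(Q).
\]
This completes the proof. \qed

\section{Optimality of the trade-off}\label{sec:lower}

In this section we prove Theorem~\ref{th:lower}. Our point sets contain one very good center, which makes unconstrained clustering easy. Fairness leaves no budget for that center, and the remaining choices encode satisfiability.

\paragraph{Point sets.}
Take a formula with $m$ variables and $q\ge m/3$ clauses, each on three distinct variables. By \citet{Has01}, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $q/9$ clauses. Let $\sigma_{ij}$ be $1$ if variable $i$ occurs positively in clause $j$, let it be $-1$ if the variable occurs negatively, and let it be $0$ otherwise.

Put $R=\lfloor2\beta\rfloor+1\ge3$ and $H=100qR$. Take orthonormal vectors $e_i,f_i,g_j,h_l$. The points are
\begin{itemize}
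\item the origin;
\item the \emph{literal points} $Rf_i+e_i$ and $Rf_i-e_i$, called partners, for $1\le i\le m$;
\item the \emph{clause points} $2Rg_j+R\sum_i\sigma_{ij}e_i$, for $1\le j\le q$;
\item the \emph{remote points} $Hh_l$, for $0\le l\le q$.
\end{itemize}
If $x$ and $y$ are distinct and are not partners, then
\begin{equation}\label{eq:origin}
\|x-y\|\ge\|x\|.
\end{equation}
Indeed, this is equivalent to $2\langle x,y\rangle\le\|y\|^2$. Two clause points have inner product at most $3R^2$ and squared norm $7R^2$. A clause point and a literal point have inner product at most $R$, and squared norms at least $R^2+1$. All other such pairs are orthogonal.

\paragraph{The approximation scheme.}
Fix weights $w$, a budget $k$ and an accuracy $\eta>0$. Consider first the solutions that contain the origin. By \eqref{eq:origin}, a point $x$ that is not a center pays $w(x)\|x\|^p$, unless its partner is a center, in which case it pays $w(x)2^p$. The cost is thus a sum over pairs and singletons, and dynamic programming finds the best such solution.

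Now let $O$ be an optimal solution and $Z$ its cost. The case $Z=0$ is trivial, so assume $Z>0$. Let $\nu(x)$ be the distance from $x$ to the nearest other point, and put $u(x)=w(x)\nu(x)^p$. Then $\sum_{x\notin O}u(x)\le Z$. We also have $\|x\|\le R\nu(x)$ for all $x$. For literal points this holds because $\nu(x)=2$, and for the others it follows from \eqref{eq:origin}. Put $\theta=\eta Z/(2R^p)$.

Suppose that some cluster of $O$ has total $u$-value at most $2\theta$. Replacing its center by the origin adds at most $2\theta R^p=\eta Z$ to the cost. So the dynamic program gives a $(1+\eta)$-approximation.

Otherwise, for each center $o$ with $u(o)<\theta$, the other points of its cluster have total $u$-value above $\theta$. There are at most $Z/\theta$ such centers. There are also at most $Z/\theta$ points outside $O$ with $u(x)\ge\theta$. Hence $O$ differs from $\{x:u(x)\ge\theta\}$ in at most $4R^p/\eta$ points. The latter set is a prefix of the points sorted by decreasing $u$, so enumeration finds $O$ in polynomial time. Taking the better of the two results proves (a).

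\paragraph{Hardness.}
Let $P$ contain each literal point twice and every other point once, and let $k=m+q+1$. Then $n=4m+2(q+1)$, so $2<n/k<4$.

Put $L=8R^2+1$. The squared distance from a clause point to a literal point is $L-2R$ if the literal belongs to the clause, and at least $L$ otherwise. Two clause points have squared distance at least $8R^2>L-2R$. The classical radii therefore behave as follows.
\begin{itemize}
\item A literal point has radius $2$.
\item The origin has radius at least $\sqrt{R^2+1}$.
\item A clause point has radius at least $\sqrt{L-2R}$, since only the point itself and the origin are closer than that.
\end{itemize}

If the formula is satisfiable, open the true literals of a satisfying assignment and all remote points. This solution is fair, and its cost is
\[
Y=2m\cdot2^p+(R^2+1)^{p/2}+q(L-2R)^{p/2}\le8q(3R)^p .
\]

Conversely, let $S$ be a $\beta$-fair set of at most $k$ centers with cost at most $2Y$. By \eqref{eq:origin} and $H^p>2Y$, it contains all remote points. By \eqref{eq:origin} and $2\beta<R$, it contains a literal point of every variable. This exhausts the budget, so $S$ describes an assignment. If that assignment falsifies at least $q/9$ clauses, then
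\[
\cost(S)\ge Y+\frac q9\big(L^{p/2}-(L-2R)^{p/2}\big)=Y+\Omega(qR^{p-1}).
\]
Since $R\le3\beta$, this exceeds $(1+c/\beta)Y$ for a small absolute constant $c\in(0,1)$. A $(1+c/\beta,\beta)$ approximation would therefore distinguish the two kinds of formulas. This proves (b). \qed

\section{Conclusions and Future Works}

Individual fairness can be imposed on any $k$-means or $k$-median algorithm by adding $k$ weighted points. A loss of $1+\eps$ in cost goes with a fairness factor $\Theta(1/\eps)$, and no reduction that stays in the given space does better.

Our lower bound concerns spaces with an approximation scheme. We do not know whether, for general metrics, a reduction that alters the space can preserve the ratio with a fairness factor independent of $\eps$. We have not optimized the constants or run experiments, and it would be useful to know how small $\Gamma$ can be in practice.

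\begin{thebibliography}{99}
\small
\bibitem[Alamdari and Shmoys(2017)]{AS17} S.~Alamdari and D.~Shmoys. A bicriteria approximation algorithm for the $k$-center and $k$-median problems. \emph{WAOA}, 2017.
\bibitem[Anand et~al.(2026)]{ACC26} A.~Anand, M.~Charikar, V.~Cohen-Addad, R.~Gao, F.~Grandoni, E.~Lee, A.~Sharma and E.~van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.
\bibitem[Awasthi et~al.(2010)]{ABS10} P.~Awasthi, A.~Blum and O.~Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. \emph{FOCS}, 2010.
\bibitem[Bajpai and Chekuri(2023)]{BC23} T.~Bajpai and C.~Chekuri. Bicriteria approximation algorithms for priority matroid median. \emph{APPROX}, 2023.
\bibitem[Bateni et~al.(2024)]{BCEL24} M.~Bateni, V.~Cohen-Addad, A.~Epasto and S.~Lattanzi. A scalable algorithm for individually fair $k$-means clustering. \emph{AISTATS}, 2024. arXiv:2402.06730.
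\bibitem[Bera et~al.(2019)]{BCFN19} S.~Bera, D.~Chakrabarty, N.~Flores and M.~Negahbani. Fair algorithms for clustering. \emph{NeurIPS}, 2019.
\bibitem[Byrka et~al.(2026)]{BGH26} J.~Byrka, Y.~Guo, Y.~S.~Hu, S.~Li, Y.~Shin, P.~Vajanopath, C.~Wan and Z.~Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.
\bibitem[Chakrabarty and Negahbani(2021)]{CN21} D.~Chakrabarty and M.~Negahbani. Better algorithms for individually fair $k$-clustering. \emph{NeurIPS}, 2021.
\bibitem[Chi et~al.(2025)]{CGJ25} G.~Chi, L.~Guo and C.~Jia. A local search algorithm for the radius-constrained $k$-median problem. \emph{Theory of Computing Systems} 69, 2025.
\bibitem[Cohen-Addad et~al.(2025)]{CGLSS25} V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn and O.~Svensson. A $(2+\eps)$-approximation algorithm for metric $k$-median. \emph{STOC}, 2025.
\bibitem[Cohen-Addad et~al.(2019)]{CKM19} V.~Cohen-Addad, P.~Klein and C.~Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.} 48, 2019.
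\bibitem[Cui et~al.(2026)]{CFH26} B.~Cui, Q.~Feng and J.~Huang. Linear time algorithms for individually fair $k$-means via multi-swap local search. \emph{AAAI}, 2026.
\bibitem[Dabas et~al.(2026)]{DKM26} R.~Dabas, S.~Khuller and M.~Maiti. Individually fair facility location. arXiv:2611.16138, 2026.
\bibitem[H{\aa}stad(2001)]{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.
\bibitem[Jain et~al.(2002)]{JMS02} K.~Jain, M.~Mahdian and A.~Saberi. A new greedy approach for facility location problems. \emph{STOC}, 2002.
\bibitem[Jung et~al.(2020)]{JKL20} C.~Jung, S.~Kannan and N.~Lutz. Service in your neighborhood: fairness in center location. \emph{FORC}, 2020.
\bibitem[Mahabadi and Vakilian(2020)]{MV20} S.~Mahabadi and A.~Vakilian. Individual fairness for $k$-clustering. \emph{ICML}, 2020.
\bibitem[Mettu and Plaxton(2004)]{MP04} R.~Mettu and C.~G.~Plaxton. Optimal time bounds for approximate clustering. \emph{Machine Learning} 56, 2004.
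\bibitem[OpenAI(2026)]{OAI26} OpenAI. The approximation threshold for metric $k$-median. Preprint, \url{github.com/openai/math}, 2026.
\bibitem[Plesn\'{\i}k(1987)]{Ples87} J.~Plesn\'{\i}k. A heuristic for the $p$-center problem in graphs. \emph{Discrete Applied Mathematics} 17, 1987.
\bibitem[Swamy(2016)]{Swa16} C.~Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem[Vakilian and Yal\c{c}{\i}ner(2022)]{VY22} A.~Vakilian and M.~Yal\c{c}{\i}ner. Improved approximation algorithms for individually fair clustering. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Further Theoretical Considerations}

\subsection{Algorithms that do not accept weights}\label{app:unit}

\begin{lemma}
A $((1+\eps)\alpha,O(1/\eps))$ approximation can also be obtained from one call to an $\alpha$-approximation on an unweighted multiset of $\mathrm{poly}(n/\eps)$ points of the same space.
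\end{lemma}

\begin{proof}
Take $U$, $\lambda$ and $D$ from Algorithm~\ref{alg:main}, and put $\tau=(U/n)^{1/p}/\Gamma$. Call an anchor \emph{tiny} if $r_a\le\tau$. Call any other anchor \emph{large} if $R_a^p\ge U$, and \emph{medium} otherwise. We modify the instance as follows.
\begin{itemize}
\item Delete the weighted points of all tiny and large anchors.
\item The remaining weights lie between $1/k$ and $O(n)$, because $U/n<R_a^p<U$ and $U/k\le\lambda\le2U$. Round them up to multiples of $1/k$. This at most doubles them.
\item Let $M$ be a maximal set of tiny anchors at pairwise distance more than $2\tau$, and let $M'$ consist of the other tiny anchors. Add weight $\lceil n\Gamma^p\rceil\ge U/\tau^p$ at each $a\in M$, and lower the budget to $k-|M'|$.
\end{itemize}
Write $\cost'$ for the new objective. After multiplication by $k$, all weights are polynomially bounded integers, so they can be realized by copies.

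Take the set $O^+$ of Lemma~\ref{lem:cheap}. For each tiny anchor $a$ it has a center within $\tau$ of $a$. Move that center to $a$ if $a\in M$, and delete it if $a\in M'$. The result respects the new budget, and the weights on $M$ pay nothing. The bound on the payments of the medium anchors at most doubles. Each point of $P$ travels at most $3\tau$ farther, so by Minkowski's inequality $\cost^{1/p}$ grows by at most $3U^{1/p}/\Gamma$. Since $U\le2\alpha_0\Opt$, the optimum of $\cost'$ is at most $(1+O(1/\Gamma))\Opt$.

Conversely, let $S$ be any solution of the new instance. If $\cost'(S)>U$, output $Q_k$. Otherwise every point of $P$ is within $U^{1/p}$ of $S$. Each anchor $a$ has a point of $P$ within $r_a$, so $S$ abandons no large anchor. Also, $S$ has a center within $\tau$ of each $a\in M$, and these centers are distinct. Move them onto $M$ and add $M'$. This gives a set $S'$ of at most $k$ centers that abandons no tiny anchor.

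For any other anchor $a$, the moved centers were more than $4R_a-\tau>3R_a$ away from $a$. So $S'$ abandons $a$ only if $S$ did. Consequently $\pen(S')\le\cost'(S)+O(U/\Gamma)$. Output $Q_k$ if $\pen(S')>U$, and $\Repair(S',k,\lambda,\Gamma)$ otherwise. By Lemma~\ref{lem:repair}, the output is $15\Gamma$-anchored and costs at most $\cost'(S)+O(\Opt/\Gamma)$.
\end{proof}

\subsection{Arbitrary constraints on the centers}\label{app:general}

Let $p=1$ and let $X$ be finite. Replace the condition $|S|\le k$ by $S\in\mathcal F$, for an arbitrary family $\mathcal F\subseteq2^C$, and define $\Opt$ accordingly. Centers can no longer be exchanged at a common price. If the metric may be changed, however, anchors can be enforced outright.

\begin{theorem}\label{th:general}
Suppose that minimizing the weighted median cost over $S\in\mathcal F$ has a polynomial-time $\alpha$-approximation in every finite metric. Then, for every $\eps\in(0,1]$, the problem with radius constraints has a polynomial-time $((1+\eps)\alpha,e^{O(1/\eps)})$ approximation.
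\end{theorem}

\begin{proof}
Choose anchors as in Algorithm~\ref{alg:main}, with $\Gamma=\lceil e^{6/\eps}\rceil$. Lemma~\ref{lem:anchors} still holds. For $t\in[1,\Gamma]$, the \emph{zones} $Z_a=B(a,tr_a)$ are disjoint, and each contains a point of $P$. Fix $\sigma\in(0,1/2]$ so small that $r_a/\sigma>2\alpha n\,\mathrm{diam}(X)$ for all $a$.

We build a new metric. Keep the original distances among the points outside the zones and one new copy $\hat a$ of each anchor. Multiply the distances inside each zone by $\sigma$. Attach $Z_a$ by a single edge of length $tr_a$ from $a$ to $\hat a$, and take shortest paths. Give weight $1/\sigma$ to the points of $P$ inside zones, and weight $1$ to the others. Call the resulting objective $\cost_t$.

If $S$ misses a zone $Z_a$, then $\cost_t(S)\ge r_a/\sigma>2\alpha\Opt$. If $S$ meets every zone, then it is $\Gamma$-anchored, and we claim that $\cost(S)\le\cost_t(S)$. A point $x\in Z_a$ pays either its true distance to a center in $Z_a$, or at least $tr_a/\sigma\ge2tr_a\ge\dist(x,S)$. A point $x$ outside the zones pays its true distance to a center outside the zones, or at least $\dist(x,a)+tr_a\ge\dist(x,s)$ for a center $s\in Z_a$. This proves the claim.

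Let $O$ be the fair optimum, and let $o\in O$ serve $x$. If $x$ and $o$ lie in the same zone, or both lie in none, then $x$ pays at most $\dist(x,o)$ in $\cost_t(O)$. If $x\in Z_a$ and $o\notin Z_a$, then $x$ pays at most $2tr_a$, because $O$ meets $Z_a$. If $x$ lies in no zone and $o\in Z_a$, then $x$ pays at most $\dist(x,o)+3tr_a$. So any excess is at most $3tr_a$, for an anchor $a$ whose zone contains exactly one of $x$ and $o$.

As $t$ varies, at most two anchors can play this role, since the balls $B(a,\Gamma r_a)$ are disjoint. Each does so on an interval of values of $t$ of length at most $\dist(x,o)/r_a$. As in the usual random-radius argument, draw $t$ with density $1/(t\ln\Gamma)$. The expected excess of $x$ is then at most $6\,\dist(x,o)/\ln\Gamma$. Hence some $t$ has $\cost_t(O)\le(1+\eps)\Opt$.

Lowering $t$ without changing the zones does not increase $\cost_t$. So it suffices to try $t=1$ and the values $\dist(a,y)/r_a\in[1,\Gamma]$ with $a\in A$ and $y\in X$. For one of them, the $\alpha$-approximation returns a set that meets every zone and costs at most $(1+\eps)\alpha\Opt$. We output the cheapest $\Gamma$-anchored set found. It is $(10\Gamma+1)$-fair by Lemma~\ref{lem:anchors}.
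\end{proof}

Thus any ratio for weighted matroid median carries over, up to $1+\eps$, to the priority version of \citet{BC23} without opening costs. With the constant-factor algorithm of \citet{Swa16}, Theorem~\ref{th:general} also gives an $(O(1),O(1))$ approximation for knapsack median with radius constraints.

\end{document}
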